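# On Grafted Samples and a Maximal Inequality for VC Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A selector inspects finitely many independent variables, keeps those indexed by a member of a class of VC dimension $d$, and redraws the rest. We prove that if each variable is then resampled with probability $\varepsilon\in(0,1)$, the Rényi divergence of order $q\ge2$ from the original law is $O(d\log(q/\varepsilon))$, whatever the selector and the number of variables. This follows from a Doob-type $L^p$ maximal inequality over VC classes, for every $p>1$ and every $L^p$ function smoothed by that noise. For consistent selectors it yields the Majority-of-Three overlap bound of [Raw26].

## 1 Preliminaries, Notation, Grafted Samples

### 1.1 Basic Notation

Unless stated otherwise, $\mathcal X$ is a finite set and $\mathcal H\subseteq2^{\mathcal X}$ is a nonempty class of VC dimension at most $d$, where $d\ge1$ is an integer. Its trace on $I\subseteq\mathcal X$ is $\mathcal H|_I\doteq\{h\cap I\mid h\in\mathcal H\}$. Logarithms are natural, and $C$ stands for a universal constant.

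Let $\xi=(\xi_x)_{x\in\mathcal X}$ have independent coordinates with arbitrary laws on arbitrary measurable spaces, and let $\xi'$ be an independent copy. We put $\xi_h\doteq(\xi_x)_{x\in h}$ and $\|f\|_p\doteq(\mathbb E|f(\xi)|^p)^{1/p}$. The *hybrid* $\xi^h$ equals $\xi$ on $h$ and $\xi'$ on $\mathcal X\setminus h$. For fixed $h$ it has the law of $\xi$.

For $\rho\in[0,1]$, the random vector $N_\rho(z)$ is obtained from $z$ by independently keeping each coordinate with probability $\rho$, and otherwise redrawing it from the law of $\xi_x$. The *noise operator* is $T_\rho f(z)\doteq\mathbb Ef(N_\rho(z))$. It is a contraction on every $L^p$, $p\ge1$.

### 1.2 Overlap Moments and Grafts

In the realizable setting one identifies hypotheses with their error regions, so that $\varnothing\in\mathcal H$ and a consistent selector satisfies $A(S)\cap S=\varnothing$. For independent $S,S'\sim P^m$, let $Y\doteq P(A(S)\cap A(S'))$. Rawal [Raw26] proved that
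$$R_q\doteq\mathbb EY^q\le\left(\frac{C(d+q)}{m}\right)^q,$$
and deduced the Majority-of-Three conjecture of [AAHLZ24]. A shorter proof appears in [RZ26].

These moments also describe a testing problem. Call any random element $A$ of $\mathcal H$ a *selector*, allowing any dependence on $\xi$ and $\xi'$, and call $\xi^A$ its *graft*. The graft is the selected part of the data, placed in a fresh sample.

Suppose that $\xi_x\sim\mathrm{Poi}(mP(x))$ counts the occurrences of $x$ in a sample of Poisson size, and that $A=A(\xi)$ is consistent, meaning $\xi_A=0$. The graft then has density $L(z)=\mathbb E_A[e^{mP(A)}\mathbb 1\{z_A=0\}]$ with respect to the law of $\xi$. Consequently, with $Y$ and $R_q$ defined for these Poisson samples,
$$\|L\|_2^2=\mathbb Ee^{mY}=\sum_{q\ge0}\frac{m^qR_q}{q!}.$$
Thus the overlap measures how easily a graft can be told from a genuine sample. Without consistency, the overlap can equal $1$, but the testing problem still makes sense. We therefore ask: *how well can one detect the graft of an arbitrary selector from a VC class?*

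The union bound and Sauer's lemma give, for $|\mathcal X|\ge d$ and every event $E$,
$$\Pr[\xi^A\in E]\le\Pr[\xi\in E]\left(\frac{e|\mathcal X|}{d}\right)^d.\tag{1}$$
The dependence on $|\mathcal X|$ is necessary. Let $\xi$ be uniform on $\{\pm1\}^N$ with $N=2^r-1$, and let $\mathcal H$ consist of the sets that omit at most one coordinate, so that $d=1$. Let $E$ be the Hamming code. It has probability $1/(N+1)$, and every vector is within distance one of a codeword. If $A$ omits the coordinate at which $\xi$ differs from that codeword, then $\xi^A\in E$ with probability at least $1/2$.

A small amount of noise destroys this test. We shall show that, for every selector and every test, noise removes the dependence on $|\mathcal X|$.

### 1.3 The Maximal Inequality

**Theorem 1.1.** *For every $p\in(1,2]$, every $\rho\in(0,1)$ and every $f\in L^p$,*
$$\mathbb E\max_{h\in\mathcal H}\big|T_\rho f(\xi^h)\big|^p\le\left(\frac{684}{(p-1)(1-\rho)}\right)^{4d}\|f\|_p^p.\tag{2}$$
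*If $f$ is a sum of square-integrable functions of at most $k\ge1$ coordinates each, then without any noise*
$$\mathbb E\max_{h\in\mathcal H}f(\xi^h)^2\le\big(242(1+k/d)\big)^{4d}\|f\|_2^2.\tag{3}$$

For $p>2$, Jensen's inequality and the case $p=2$, applied to $|f|^{p/2}$, give eq. (2) with the constant of $p=2$. Averaging over $\xi'$ gives
$$\mathbb E\max_{h\in\mathcal H}\Big|\mathbb E\big[T_\rho f(\xi)\,\big|\,\xi_h\big]\Big|^p\le\mathbb E\max_{h\in\mathcal H}\big|T_\rho f(\xi^h)\big|^p.\tag{4}$$
So Doob's inequality, which concerns a chain of sets, holds for every VC class once the function is smoothed.

The closest earlier results restrict either the class or the function. Doob's and Cairoli's inequalities [Cai70] need no noise, and cover chains and their products. For general VC classes, linear functions are treated in [Dud78, Hau95], and norms of sums of independent symmetric vectors by Bednorz and Latała [BL14] (see also [Bed16]). Polynomials are the subject of U-process theory; see [dlPG99], and [MY26] for growing order. The usual entropy integral for a chaos of order $k$ gives a constant at least exponential in $k$, which cannot be summed against $\rho^k$ for $\rho$ near $1$. For fixed $d$, the constant in eq. (3) is polynomial in $k$. We know of no earlier inequality of the form (2) for arbitrary $f$.

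We first derive the consequences of theorem 1.1, beginning with the answer to our question.

**Proposition 1.2.** *Let $A$ be any selector and let $\rho\in(0,1)$. Let $L$ be the density of $N_\rho(\xi^A)$ with respect to the law of $\xi$, where the noise is independent of $(\xi,\xi',A)$. For every real $q\ge2$,*
$$\frac1{q-1}\log\|L\|_q^q\le4d\log\frac{684(q-1)}{1-\rho}.\tag{5}$$
*Moreover, for every event $E$ with $\Pr[\xi\in E]=\alpha>0$,*
$$\Pr[N_\rho(\xi^A)\in E]\le\alpha\left(\frac{900\,(d+\log(1/\alpha))}{(1-\rho)\,d}\right)^{4d}.\tag{6}$$

*Proof.* The density exists because the law of $\xi^A$ is at most $|\mathcal H|$ times that of $\xi$, and noise preserves the latter law. Let $B\ge1$ be the constant in eq. (2). Then
$$\mathbb E[L(\xi)f(\xi)]=\mathbb E\,T_\rho f(\xi^A)\le B^{1/p}\|f\|_p.$$
With $p=q/(q-1)$, duality gives $\|L\|_q^q\le B^{q-1}$, which is eq. (5).

Now take $f=\mathbb 1_E$ and $p-1=d/(d+\log(1/\alpha))$. Since $1/p\ge1-(p-1)$, we have $(B\alpha)^{1/p}\le B\alpha e^d$. As $684e^{1/4}\le900$, eq. (6) follows. □

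The left side of eq. (5) is the Rényi divergence of order $q$. Equation (6) is the union bound (1), with exponent $4d$ and with the number of coordinates replaced by $C(d+\log(1/\alpha))/(1-\rho)$. It requires no structure of the event.

### 1.4 Overlaps With and Without Consistency

For arbitrary selectors, proposition 1.2 bounds a signed overlap: two independent sequences of random labels cannot be made to agree much on the intersection of the selected sets.

**Proposition 1.3.** *Let $\xi,\zeta$ be independent and uniform on $\{\pm1\}^{\mathcal X}$. Let $A,A':\{\pm1\}^{\mathcal X}\to\mathcal H$ be arbitrary maps, and put $W\doteq A(\xi)\cap A'(\zeta)$. For every $\lambda\in(0,1/2]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sum_{x\in W}\xi_x\zeta_x\le\lambda|W|+\frac{32d+\log(1/\delta)}{\lambda}.$$

*Proof.* Put $\rho=\sqrt\lambda$. The noisy graft of $A$ has density $L(z)=\mathbb E_\xi\prod_{x\in A(\xi)}(1+\rho\xi_xz_x)$. Define $L'$ in the same way from $A'$. Cauchy–Schwarz and eq. (5) give
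$$\mathbb E\prod_{x\in W}(1+\lambda\xi_x\zeta_x)=\langle L,L'\rangle\le\left(\frac{684}{1-2^{-1/2}}\right)^{4d}\le e^{32d}.$$
Apply Markov's inequality and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. □

The separation of the two inputs matters. A selector that sees both $\xi$ and $\zeta$ can typically find an interval of about $\log_2|\mathcal X|$ consecutive agreements.

We now return to the setting of [Raw26].

**Proposition 1.4.** *Let $(\mathcal X,P)$ be any probability space, and let $\mathcal H\ni\varnothing$ be a class of measurable sets of VC dimension at most $d$. Let $A:\mathcal X^m\to\mathcal H$ be consistent, with $(S,x)\mapsto\mathbb 1\{x\in A(S)\}$ measurable. For an integer $q\ge2$, let $h_1,\dots,h_q$ be its outputs on independent samples from $P^m$, and put*
$$\Sigma\doteq\sum_{a=1}^qP(h_a)-P\Big(\bigcup_{a=1}^qh_a\Big).$$
*Then, for every $\rho\in(0,1)$,*
$$\mathbb Ee^{\rho^2m\Sigma}\le2^q\left(\frac{684(q-1)}{1-\rho}\right)^{4d(q-1)}.$$

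*Proof.* First let $\mathcal X$ be finite. Draw $X_1,X_2,\ldots\sim P$ and $M\sim\mathrm{Poi}(m)$ independently. The counts $\xi_x\doteq|\{i\le M\mid X_i=x\}|$ are independent Poisson variables. Set $\widetilde A\doteq A(X_1,\dots,X_m)$ if $M\le m$, and $\widetilde A\doteq\varnothing$ otherwise. Then $\xi$ vanishes on $\widetilde A$, so the noisy graft has density
$$L(z)=\mathbb E_{\widetilde A}\prod_{x\in\widetilde A}\ell_x(z_x),\qquad \ell_x(t)\doteq1-\rho+\rho e^{mP(x)}\mathbb 1\{t=0\}.$$
We have $\mathbb E\ell_x=1$ and, by convexity,
$$\mathbb E\ell_x^2=1+\rho^2(e^{mP(x)}-1)\ge e^{\rho^2mP(x)}.$$
Jensen's inequality under the density $\ell_x$ gives $\mathbb E\ell_x^j\ge(\mathbb E\ell_x^2)^{j-1}$ for $j\ge2$. Take $q$ independent copies of $\widetilde A$, and let $j_x$ count those that contain $x$. Then
$$\|L\|_q^q\ge\mathbb E\exp\Big(\rho^2m\sum_xP(x)(j_x-1)_+\Big)\ge2^{-q}\,\mathbb Ee^{\rho^2m\Sigma}.$$
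The last step restricts to the event that $M\le m$ in every copy, and uses that the integer $m$ is a median of $\mathrm{Poi}(m)$. Now apply eq. (5).

For general $\mathcal X$, apply the finite case to the empirical measure of $N$ independent draws from $P$, and average over the draws. Each moment $\mathbb E\Sigma^r$ is the integral of a bounded measurable function of $qm+r$ independent points. Under the empirical measure these points have distinct indices with probability tending to $1$. Hence each averaged moment converges to its value under $P$ as $N\to\infty$. Since $0\le\Sigma\le q$, so does the exponential moment. □

For $q=2$ we have $\Sigma=Y$. Taking $\rho^2=1/2$ gives $\mathbb Ee^{mY/2}\le4e^{32d}$, and integrating the tail recovers the moment bound of [Raw26]. For $q=3$, the majority error is at most $\Sigma$. Taking $\rho^2=1-\eta$ with $\eta\in(0,1)$ shows that, with probability at least $1-\delta$,
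$$P(\mathcal E_{\mathrm{Maj}})\le\frac{\log(8/\delta)+8d\log(2736/\eta)}{(1-\eta)\,m}.$$

Theorem 1.1 also contains the estimate behind the optimal agnostic rate. For uniform signs, take $f=\exp(\lambda\sum_xa_x\xi_x)$, $\rho=1/2$ and $p=2$ in eqs. (2) and (4). Jensen's inequality gives
$$\lambda\,\mathbb E\max_h\sum_{x\in h}a_x\xi_x\le Cd+2\lambda^2\sum_xa_x^2,$$
and optimizing $\lambda>0$ yields Dudley's bound $C(d\sum_xa_x^2)^{1/2}$. The proof in section 2 uses neither chaining nor the $\varepsilon$-net theorem.

### 1.5 Sharpness

**Proposition 1.5.** *Let $p\in(1,2]$ and $\rho\in(0,1)$, and consider the ratio of the left side of eq. (4) to $\|f\|_p^p$.*

1. *For every class of VC dimension exactly $d$ and uniform signs $\xi$, some $f$ has ratio at least $(1+\rho^2/4)^{d/2}$.*
2. *For some class of VC dimension $d$, some product law and some $f$, the ratio is at least $(32(1-\rho))^{-d}$.*
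3. *For some class of VC dimension $d$, some product law and some $f$, the ratio is at least $\big(\rho/(5\sqrt{p-1})\big)^d$.*

*Proof.* For part 1, let $I$ be a shattered set of size $d$ and let $f=\prod_{x\in I}(1+\rho\xi_x/2)$. The maximum equals $\prod_{x\in I}\max\{1,1+\rho^2\xi_x/2\}$, whose mean is $(1+\rho^2/4)^d$. On the other hand, $\|f\|_p\le\|f\|_2=(1+\rho^2/4)^{d/2}$.

For parts 2 and 3 it suffices to treat $d=1$. Indeed, taking products of the classes and of the functions over $d$ disjoint copies raises the ratio to the power $d$.

For part 2, take the Hamming example with $f=\mathbb 1_E$ and the largest $N=2^r-1\le1/(1-\rho)$. The maximum is everywhere at least $\frac12\big(\frac{1+\rho}2\big)^N\ge\frac14$. So the ratio is at least $(N+1)/16\ge1/(32(1-\rho))$.

For part 3, let $\mathcal H$ consist of $\varnothing$ and the singletons of $[N]$, and let $\xi_x\sim\mathrm{Poi}(1/N)$. Put $u=(p-1)^{-1/2}$ and $f=\prod_xu^{\xi_x}e^{(1-u)/N}$. By convexity of $t\mapsto u^t$ on $[1,2]$,
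$$\log\|f\|_p^p=u^p-1-p(u-1)\le(p-1)(u-1)^2\le1.$$
The maximum is always at least $1$. With probability $1-1/e$ some $\xi_x$ is nonzero, and then it is at least $\rho ue^{(1-u)/N}$. For large $N$ the ratio therefore exceeds $\rho u/5$. □

Thus bounded VC dimension is necessary as well as sufficient for a bound that is uniform over product laws. For $\rho\ge1/2$, the logarithm of the best constant in eq. (2) has order $d\log\frac{2}{(p-1)(1-\rho)}$. We do not determine the best numerical factor in the exponent.

## 2 Main Results

It remains to prove theorem 1.1. Fix $s\doteq2d$. We reduce the case $p=2$ to polynomials of degree $s$ in random signs, and then show that the constant for these polynomials bounds its own square. An entropy argument extends the result to $p<2$.

For a function $\phi$ from a finite set to a real Hilbert space $V$, let $\|\phi\|_\infty$ be the largest norm of its values. The VC assumption enters through the following theorem of Haussler, Littlestone and Warmuth [HLW94] (see also [Hau95]). Join two members of a set system on a finite set if they differ in exactly one point. If the VC dimension is at most $d$, this graph has an orientation with every out-degree at most $d$.

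**Lemma 2.1.** *Let $|I|=k$, let $r\doteq\min\{k,s\}$, and let $\phi:\mathcal H|_I\to V$. There are functions $\phi_J:2^J\to V$ with $\|\phi_J\|_\infty\le\|\phi\|_\infty$ such that*
$$\phi(g)=\sum_{J\subseteq I,\ |J|=r}\phi_J(g\cap J)\qquad\text{for all }g\in\mathcal H|_I.$$

*Proof.* We use induction on $k$. If $k\le s$, extend $\phi$ by zero. Suppose $k>s$, and orient the graph of $\mathcal H|_I$ as above. For $x\in I$, let $\pi_x(g)\doteq g\Delta\{x\}$ if this set is an out-neighbor of $g$, and let $\pi_x(g)\doteq g$ otherwise. Both ends of an edge in direction $x$ are sent to its head, so $\pi_x(g)$ depends only on $g\setminus\{x\}$.

On functions $\psi:\mathcal H|_I\to V$, define $Q\psi(g)\doteq\sum_{x\in I}\psi(\pi_x(g))$. At most $d$ of the summands differ from $\psi(g)$, so
$$\|Q\psi-k\psi\|_\infty\le s\|\psi\|_\infty.$$
By the Neumann series, $Q$ is invertible and $\psi\doteq Q^{-1}\phi$ satisfies $\|\psi\|_\infty\le\|\phi\|_\infty/(k-s)$. Hence $\phi=\sum_{x\in I}\psi\circ\pi_x$, where $\psi\circ\pi_x$ is a function on $\mathcal H|_{I\setminus\{x\}}$ with the same bound as $\psi$.

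Apply the induction hypothesis to each summand and collect terms. A set $J$ of size $s$ occurs for exactly the $k-s$ points $x\in I\setminus J$, which gives $\|\phi_J\|_\infty\le\|\phi\|_\infty$. □

Representations by functions of few coordinates are also used in population recovery [WY16], for families of small cardinality. Ours lets us estimate $\phi(h\cap I)$ without bias from the trace of $h$ on a sparse random set. Write $\chi_W(h)\doteq(-1)^{|h\cap W|}$. For $\mu\in(0,1)$, a *$\mu$-random set* contains each point of $\mathcal X$ independently with probability $\mu$.

**Lemma 2.2.** *Let $|I|=k$, let $\phi:\mathcal H|_I\to V$, and let $U$ be a $\mu$-random set. There are vectors $w_W\in V$ for $W\subseteq I$, equal to zero when $|W|>s$, such that for every $h\in\mathcal H$,*
$$\phi(h\cap I)=\mathbb E_U\big[w_{I\cap U}\,\chi_{I\cap U}(h)\big],\qquad \mathbb E_U\|w_{I\cap U}\|^2\le\mu^{-2s}(1-\mu)^{-3k}\|\phi\|_\infty^2.$$

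*Proof.* By scaling, assume $\|\phi\|_\infty\le1$. Expand each function from lemma 2.1 as $\phi_J=\sum_{W\subseteq J}\widehat\phi_J(W)\chi_W$. Parseval's identity gives $\sum_W\|\widehat\phi_J(W)\|^2\le1$. Put
$$\nu_W\doteq\Pr[I\cap U=W],\qquad w_W\doteq\frac1{\nu_W}\sum_{J\supseteq W}\widehat\phi_J(W).$$
The first identity is then immediate.

A set $W$ of size $j\le r$ lies in $\binom{k-j}{r-j}$ of the sets $J$, and $\nu_W=\mu^j(1-\mu)^{k-j}$. Since binomial probabilities are at most $1$,
$$\frac1{\nu_W}\binom{k-j}{r-j}\le\mu^{-r}(1-\mu)^{-2k},\qquad\binom kr\le\mu^{-r}(1-\mu)^{-k}.$$
Therefore, by Cauchy–Schwarz,
$$\sum_W\nu_W\|w_W\|^2\le\mu^{-r}(1-\mu)^{-2k}\sum_J\sum_{W\subseteq J}\|\widehat\phi_J(W)\|^2\le\mu^{-2r}(1-\mu)^{-3k}.$$
Finally, $r\le s$. □

Let $(\epsilon_x)$ be independent uniform signs, and put $\epsilon_W\doteq\prod_{x\in W}\epsilon_x$. Define $\kappa$ to be the least nonnegative number such that, for all real coefficients $c_W$,
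$$\mathbb E\max_{h\in\mathcal H}\Big(\sum_{|W|\le s}c_W\,\epsilon_W\,\chi_W(h)\Big)^2\le\kappa^2\sum_{|W|\le s}c_W^2.\tag{7}$$
Constant polynomials show that $\kappa\ge1$. Bounding the maximum by the sum shows that $\kappa^2\le|\mathcal H|<\infty$.

We also need the Efron–Stein decomposition [OD14, Chapter 8]. For independent variables $\omega=(\omega_x)$, let $V_I(\omega)$ be the space of square-integrable functions of $\omega_I$ whose average over $\omega_x$ vanishes for each $x\in I$. These spaces are mutually orthogonal. Every square-integrable $f(\xi)$ equals $\sum_If_I$ with $f_I\in V_I(\xi)$, and $T_\rho f=\sum_I\rho^{|I|}f_I$.

The next proposition shows that $\kappa$ controls every degree on every product space.

**Proposition 2.3.** *For each $I\subseteq\mathcal X$, let $\phi_I:\mathcal H|_I\to V_I(\omega)$, and put $F(h)\doteq\sum_I\phi_I(h\cap I)$. For every $\mu\in(0,1)$,*
$$\mathbb E\max_{h\in\mathcal H}F(h)^2\le\kappa^2\left(\frac2\mu\right)^{2s}\sum_I(1-\mu)^{-3|I|}\max_{g\in\mathcal H|_I}\|\phi_I(g)\|_2^2.$$

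*Proof.* Apply lemma 2.2 to each $\phi_I$, obtaining $w_{I,W}\in V_I(\omega)$. Use one $\mu$-random set $U$, independent of $\omega$, for all $I$. Then $F(h)=\mathbb E_UF_U(h)$, where
$$F_U(h)\doteq\sum_{W\subseteq U,\ |W|\le s}G_{U,W}\,\chi_W(h),\qquad G_{U,W}\doteq\sum_{I:\ I\cap U=W}w_{I,W}.$$
By Jensen's inequality, $\mathbb E\max_hF(h)^2\le\mathbb E_U\mathbb E_\omega\max_hF_U(h)^2$.

Fix $U$ and $x\in U$. The function $G_{U,W}$ has mean zero in $\omega_x$ if $x\in W$, and does not depend on $\omega_x$ otherwise. With the other variables fixed, the vector $(F_U(h))_h$ is therefore $a+b(\omega_x)$, where $b$ collects the terms with $x\in W$ and has mean zero. For convex $\Phi\ge0$ and an independent copy $\widetilde\omega_x$, symmetrization gives
$$\mathbb E\Phi(a+b(\omega_x))\le\mathbb E\Phi\big(a+\epsilon_x(b(\omega_x)-b(\widetilde\omega_x))\big)\le\mathbb E\Phi(a+2\epsilon_xb(\omega_x)).$$
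Take $\Phi(v)=\max_hv_h^2$ and apply this successively to every $x\in U$. Then apply eq. (7) with $\omega$ fixed. We obtain
$$\begin{aligned}\mathbb E_\omega\max_hF_U(h)^2&\le\mathbb E_{\omega,\epsilon}\max_h\Big(\sum_W2^{|W|}G_{U,W}\,\epsilon_W\chi_W(h)\Big)^2\\&\le4^s\kappa^2\sum_W\|G_{U,W}\|_2^2\\&=4^s\kappa^2\sum_I\|w_{I,I\cap U}\|_2^2,\end{aligned}$$
where the equality uses orthogonality of the spaces $V_I(\omega)$. Average over $U$ and use the bound in lemma 2.2. □

We next apply proposition 2.3 to the square of the polynomial in eq. (7). Squaring to obtain an inequality between operator norms is in the spirit of Cotlar's argument for the Hilbert transform [Cot55].

**Lemma 2.4.** *We have $\kappa\le57^s$.*

*Proof.* Let $G=\sum_{|W|\le s}c_W\epsilon_W$ with $\sum_Wc_W^2=1$. Let $G_h$ be its value after the signs indexed by $h$ are flipped, so that $G_h=\sum_Wc_W\epsilon_W\chi_W(h)$. Expand $G^2=\sum_{|I|\le2s}b_I\epsilon_I$. Then
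$$G_h^2=\sum_{|I|\le2s}b_I\,\epsilon_I\,\chi_I(h).$$
Bonami's lemma [OD14, Section 9.1] states that $\mathbb EG^4\le9^s(\mathbb EG^2)^2$ for polynomials of degree at most $s$ in uniform signs. Hence $\sum_Ib_I^2\le9^s$.

Apply proposition 2.3 with $\omega=\epsilon$, $\phi_I(g)=(-1)^{|g|}b_I\epsilon_I$ and $\mu=1/4$. This gives
$$\Big(\mathbb E\max_hG_h^2\Big)^2\le\mathbb E\max_hG_h^4\le\kappa^2\big(64\cdot(4/3)^6\cdot9\big)^s\le\kappa^2\,57^{2s}.$$
The supremum of the left side over $G$ is $\kappa^4$. Since $0<\kappa<\infty$, we may divide by $\kappa^2$. □

**Corollary 2.5.** *Equation (3) holds. Moreover, for every $f\in L^2$ and $\rho\in(0,1)$,*
$$\mathbb E\max_{h\in\mathcal H}\big(T_\rho f(\xi^h)\big)^2\le\left(\frac{171}{1-\rho}\right)^{4d}\|f\|_2^2.\tag{8}$$

*Proof.* Put $\omega_x\doteq(\xi_x,\xi'_x)$. The variable $f_I(\xi^h)$ depends on $h$ only through $h\cap I$, belongs to $V_I(\omega)$, and has norm $\|f_I\|_2$. By proposition 2.3 and lemma 2.4,
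$$\mathbb E\max_hf(\xi^h)^2\le\left(\frac{114}\mu\right)^{4d}\sum_I(1-\mu)^{-3|I|}\|f_I\|_2^2.\tag{9}$$
Under the hypothesis of eq. (3), $f_I=0$ for $|I|>k$. Take $\mu=d/(d+k)$. Then $(1-\mu)^{-3k}\le e^{3d}$, and eq. (3) follows from $114e^{3/4}\le242$.

For eq. (8), apply eq. (9) to $T_\rho f$ with $\mu=1-\rho^{2/3}\ge\frac23(1-\rho)$. The sum then equals $\|f\|_2^2$. □

We now pass below $p=2$, which is what makes eq. (6) linear in $\alpha$ up to a power of $\log(1/\alpha)$. The idea is to perform a small part of the noise as a separate first step. That step carries only a small part of the relative entropy, so Jensen's inequality can almost be reversed across it.

**Lemma 2.6.** *Let $p\in(1,2]$ and $\rho\in(0,1)$, and put*
$$\theta\doteq\frac{p-1}2,\qquad\bar p\doteq p-\theta,\qquad\sigma\doteq1-\theta(1-\rho),\qquad\tau\doteq\frac\rho\sigma.$$
*If $f$ is positive and bounded away from $0$ and $\infty$, then pointwise*
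$$(T_\rho f)^{2p}\le\Big(T_\sigma\big[(T_\tau f)^{p/2}\big]\Big)^2\Big(T_\rho\big[f^{p/\bar p}\big]\Big)^{\bar p}.$$

*Proof.* Fix a point $z$. Let $\gamma_x=(\beta_x,\zeta_x)$, where $\beta_x\sim\mathrm{Bernoulli}(1-\rho)$, $\zeta_x$ has the law of $\xi_x$, and all these variables are independent. Put $Z_x\doteq\zeta_x$ if $\beta_x=1$, and $Z_x\doteq z_x$ otherwise. Then $Z\sim N_\rho(z)$. Define
$$\Lambda\doteq\frac{f(Z)}{T_\rho f(z)},\qquad D\doteq\mathbb E[\Lambda\log\Lambda].$$
Thus $\Lambda$ is a function of $\gamma$ with mean one, and $D\ge0$.

Let $U$ be an independent $\theta$-random set, and define $Z'$ using further independent randomness. If $x\notin U$ or $\beta_x=0$, put $Z'_x=z_x$. Otherwise, let $Z'_x$ equal $\zeta_x$ with probability $\tau$, and an independent fresh draw with probability $1-\tau$.

The first case has probability $\sigma$, and within it $\beta_x=0$ has conditional probability $\rho/\sigma=\tau$. In the second case $Z'_x$ has the law of $\xi_x$. In either case, given $Z'_x$, the variable $Z_x$ is kept equal to $Z'_x$ with probability $\tau$ and is redrawn otherwise. Hence $Z'\sim N_\sigma(z)$, and $Z\sim N_\tau(Z')$ given $Z'$. In particular,
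$$\Lambda'\doteq\mathbb E[\Lambda\mid Z']=\frac{T_\tau f(Z')}{T_\rho f(z)}.$$

We claim that
$$\mathbb E[\Lambda'\log\Lambda']\le\theta D.\tag{10}$$
This is a form of Shearer's inequality. For fixed $U$, let $\Lambda_U\doteq\mathbb E[\Lambda\mid\gamma_U]$. The vector $Z'$ is a function of $U$, $\gamma_U$ and randomness independent of $(U,\gamma)$. So Jensen's inequality bounds the left side of eq. (10) by $\mathbb E_U\mathbb E_\gamma[\Lambda_U\log\Lambda_U]$.

Order $\mathcal X$, and tilt the law of $\gamma$ by $\Lambda$. Under the tilted law, let $D_x$ be the expected relative entropy of $\gamma_x$ given all earlier coordinates, with respect to its untilted law. The chain rule gives $D=\sum_xD_x$. By convexity, conditioning only on the earlier coordinates that lie in $U$ cannot increase this expected relative entropy. The chain rule on $U$ therefore gives $\mathbb E_\gamma[\Lambda_U\log\Lambda_U]\le\sum_{x\in U}D_x$. Averaging over $U$ proves eq. (10).

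For a positive variable $\Gamma$ of mean one and any real $t$, Jensen's inequality under the density $\Gamma$ gives $\mathbb E\Gamma^t\ge\exp((t-1)\mathbb E[\Gamma\log\Gamma])$. Together with eq. (10), this yields
$$\big(\mathbb E(\Lambda')^{p/2}\big)^2\ge e^{-(2-p)\theta D}\ge e^{-\theta D},\qquad\big(\mathbb E\Lambda^{p/\bar p}\big)^{\bar p}\ge e^{(p-\bar p)D}=e^{\theta D}.$$
The product of the two left sides is at least $1$. Multiplying by $(T_\rho f(z))^{2p}$ gives the lemma. □

Let $B(p,\rho)$ be the least constant that can replace the one in eq. (2), for the given class and product law. Bounding the maximum by the sum gives $B(p,\rho)\le|\mathcal H|$.

**Proposition 2.7.** *For every $p\in(1,2]$ and $\rho\in(0,1)$,*
$$B(p,\rho)\le\left(\frac{684}{(p-1)(1-\rho)}\right)^{4d}.$$

*Proof.* It suffices to consider $f$ as in lemma 2.6. Indeed, $|T_\rho f|\le T_\rho|f|$, and we may use $\min\{|f|,N\}+\eta$ and let $\eta\downarrow0$ and then $N\uparrow\infty$.

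Evaluate the inequality of lemma 2.6 at $\xi^h$, take square roots, maximize over $h$, and apply Cauchy–Schwarz. Since $\|(T_\tau f)^{p/2}\|_2^2\le\|f\|_p^p$ and $\|f^{p/\bar p}\|_{\bar p}^{\bar p}=\|f\|_p^p$, we obtain
$$B(p,\rho)\le B(2,\sigma)^{1/2}\,B(\bar p,\rho)^{1/2}.$$
Here $\bar p-1=(p-1)/2$ and $1-\sigma=(p-1)(1-\rho)/2$. Iterating $t$ times and using eq. (8) gives
$$B(p,\rho)\le|\mathcal H|^{2^{-t}}\prod_{j=1}^t\left(\frac{171\cdot2^j}{(p-1)(1-\rho)}\right)^{4d\cdot2^{-j}}.$$
Let $t\to\infty$. The first factor tends to $1$, while $\sum_{j\ge1}2^{-j}=1$ and $\sum_{j\ge1}j2^{-j}=2$. As $4\cdot171=684$, the claim follows. □

Proposition 2.7 is eq. (2), and corollary 2.5 gave eq. (3). Theorem 1.1 is proved.
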